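\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\Omega_{\mathrm{role}}}

\title{Recovering Node Roles with the Approximate Weisfeiler-Leman Algorithm:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Role discovery groups the nodes of a network by the way they connect to other nodes. The main theorem of Scholkemper and Schaub states that their approximate Weisfeiler-Leman algorithm recovers planted roles exactly once the block size exceeds a bound that is logarithmic in the number $k$ of roles and independent of the number $c$ of communities. This theorem cannot be proved at its printed strength, because it is false. We give two counterexamples, one of which defeats every algorithm. We prove the same conclusion, for the same model and algorithm, under a corrected bound that carries an extra factor of order $ck$. The proof is one application of Hoeffding's inequality followed by the triangle inequality, and it covers all iterations at once. A lower bound shows that the extra factor is needed for the algorithm to follow the exact refinement. We also give a short proof of their NP-hardness theorem at full strength.
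\end{abstract}

\section{Introduction}

Two nodes of a network can serve the same function while lying far apart. Scholkemper and Schaub~\cite{SS} formalize such \emph{roles} as the classes of the coarsest equitable partition of an expected adjacency matrix. To find them from one sample, they replace the equality test of the Weisfeiler-Leman (WL) algorithm by a clustering step. Their Theorem~4.3, the one result they introduce as a main result, guarantees exact recovery when this step is average linkage. (Statements and numbering refer to the arXiv version of~\cite{SS}.)

Our aim is a simpler proof of that guarantee. We necessarily fall short of the printed statement, since its condition on the block size is too weak. We change that condition and add no other hypothesis.

\paragraph{Related Literature}
The argument in~\cite{SS} is the only one we know for this algorithm. Its plan, which we keep, is to show that neighbor counts concentrate and that concentrated counts are clustered correctly. Channarond, Daudin and Robin~\cite[Theorem~2.2]{CDR} had carried out this plan for a single round of clustering by degrees. Our radius of a quarter of the gap, and our exponent in the one-round case, are theirs. That linkage algorithms recover strictly separated clusters is well known; see~\cite{BBV} and~\cite[proof of Theorem~5]{AM}. That average linkage on a line merges neighboring clusters appears in~\cite[Lemma~3.1]{CCNY}. We reprove both facts where we use them.

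On the complexity side, Abiad, Hojny and Zeijlemaker~\cite{AHZ} deduce from a theorem of Lubiw that finding an equitable partition into pairs is NP-hard. D'Angeli and Rodaro~\cite{DR} use number partitioning for a related lumping problem.

\paragraph{Contribution}
\begin{itemize}
\item We prove a corrected recovery theorem in two short paragraphs (Theorem~\ref{thm:main}).
\item We refute the printed theorem (Propositions~\ref{prop:roles} and~\ref{prop:comm}) and give a lower bound for the corrected one (Proposition~\ref{prop:sharp}).
\item We prove the NP-hardness result \cite[Theorem~4.2]{SS} with a single matrix of rank two (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Notation and Preliminaries}

\noindent\textbf{Graphs.} Graphs are undirected and may have self-loops. The node set is $V$, the adjacency matrix is $A$, and $\deg v=\sum_u A_{vu}$.

\noindent\textbf{Matrices.} The all-ones vector is $\one$. Distances between rows are Euclidean unless stated otherwise. Logarithms are natural.

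\noindent\textbf{Partitions.} Classes are nonempty. The indicator matrix $H$ of a partition has one $0/1$ column per class, so row $v$ of $AH$ counts the neighbors of $v$ in each class.

\noindent\textbf{Average linkage.} This procedure starts from singletons and repeatedly merges two clusters whose average pairwise distance is smallest. Ties may be broken arbitrarily.

\subsection{Equitable Partitions}

The exact WL algorithm on a matrix $\bar A$ produces partitions $P_0,P_1,\dots$ with indicator matrices $H_0,H_1,\dots$. Here $P_0=\{V\}$, and two nodes share a class of $P_{t+1}$ exactly when their rows of $\bar AH_t$ agree. Each partition refines the previous one, by induction, since the columns of $\bar AH_{t-1}$ are sums of columns of $\bar AH_t$. Let $T$ be the first index with $P_{T+1}=P_T$. Then $P_t=P_T$ for all $t\ge T$, and $P_T$ is the coarsest equitable partition (cEP) of $\bar A$.

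\subsection{Sums of Independent Variables}

Let $Y$ be a sum of $m$ independent centered variables, each confined to an interval of length~$1$. Hoeffding's inequality~\cite{Hoe} states that
\begin{equation}\label{eq:hoeffding}
\Pr(|Y|\ge x)\le 2e^{-2x^2/m}\qquad(x>0).
\end{equation}
Only Proposition~\ref{prop:sharp} needs more, namely the Berry--Esseen theorem~\cite[Section~XVI.5]{Fel}. If $Y$ has variance $\sigma^2>0$, then the distribution function of $Y/\sigma$ is uniformly within $K/\sigma$ of the standard normal distribution function $\Phi$, where $K$ is an absolute constant.

\section{Planted Communities and Planted Roles}

\paragraph{RIP model}
The role-infused partition (RIP) model of~\cite{SS} has $c$ communities. Each contains $n$ nodes of each of $k$ roles, so there are $N=ckn$ nodes. The entries $A_{uv}$ with $u\le v$ are independent Bernoulli variables. Nodes of roles $i$ and $j$ are adjacent with probability $(\Om)_{ij}$ if they share a community, and with probability $p$ otherwise. We write $R_i$ for the set of nodes of role $i$, and run the exact WL algorithm on $\bar A=\mathbb E[A]$.

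A node of $R_i$ expects $n\bigl((\Om)_{ij}+(c-1)p\bigr)$ neighbors in $R_j$. By induction, every class of every $P_t$ is therefore a union of roles. The \emph{correct role assignment} is $P_T$ \cite[Definition~3.1]{SS}. It equals $\{R_1,\dots,R_k\}$ whenever it has $k$ classes. We exclude the trivial case $T=0$ and define
\[
\delta=\min_{0\le t\le T}\ \bigl(\text{smallest distance between two unequal rows of }\tfrac1n\bar AH_t\bigr).
\]
This number does not depend on $n$, $c$ or $p$. The rows in question are those of the matrix written $\Omega H^{(t)}_{\mathrm{role}}$ in~\cite{SS}, where the minimum is printed over all pairs $i\ne j$. That minimum either equals our $\delta$ or is zero, and in the latter case the printed bound is undefined.

\paragraph{Approximate WL algorithm}
The algorithm starts with $H=\one$. Step $t=1,2,\dots$ applies average linkage to the rows of $AH$ and replaces $H$ by the indicator matrix of the result. As in~\cite{SS}, the number of clusters is assumed to be inferred correctly: step $t$ stops at $|P_t|$ clusters. When the roles have distinct expected degrees, this number is always $k$. The pseudocode of~\cite{SS} starts from $\frac1k\one\one^\top$ and includes an unspecified normalization of $A$, which we take to be a rescaling. Both only multiply all distances in a step by a common factor.

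\paragraph{The printed guarantee}
Theorem~4.3 of~\cite{SS} asserts that, for $k\ge3$, the algorithm finds the correct role assignment with probability at least $q$ if
\begin{equation}\label{eq:printed}
n>-\frac{9}{2\delta^2}\,\mathcal W_{-1}\!\left(\frac{(q-1)\delta^2}{9k^2}\right).
\end{equation}
Here $\mathcal W_{-1}$ is the lower branch of the Lambert function. For $0<y\le1/e$, the inequality $x>-\mathcal W_{-1}(-y)$ means that $x>1$ and $xe^{-x}<y$. So, whenever it is defined, \eqref{eq:printed} says that
\begin{equation}\label{eq:printed2}
2n\delta^2/9>1\qquad\text{and}\qquad 2k^2n\,e^{-2n\delta^2/9}<1-q .
\end{equation}

\section{Extracting Roles by Approximate Refinement}

We state the results here and prove them in the supplementary material.

\subsection{Recovering the Roles}

\begin{restatable}{thm}{Recovery}\label{thm:main}
Let $A$ be sampled from the RIP model. With probability at least
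\[
1-4kN\exp\!\left(-\frac{n\delta^2}{8ck}\right),
\]
step $t$ of the approximate WL algorithm returns $P_t$ for every $t\ge1$. In particular, for $0<q<1$, the algorithm returns the correct role assignment from step $T$ on with probability at least $q$ if
\[
n>-\frac{8ck}{\delta^2}\,\mathcal W_{-1}\!\left(\frac{(q-1)\delta^2}{32c^2k^3}\right).
\]
\end{restatable}

The idea is to allow the neighbor count in a class $C$ a squared error proportional to $|C|$. Hoeffding's bound is then the same for every class, and the allowances have the same sum over every partition. One event, defined without reference to the algorithm, thus controls all iterations. The products of probabilities over nodes and blocks in~\cite{SS}, and the Taylor estimate that follows them, are not needed.

\subsection{Limits of Recovery}

The argument in~\cite{SS} bounds deviations within $k^2$ blocks of side $n$. However, $A$ has $c^2k^2$ such blocks, and one neighbor count can run across $ck$ of them. Neither omission can be repaired while keeping~\eqref{eq:printed}.

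All our examples come from one family. The \emph{staircase model} with parameter $0<\gamma\le\frac12$ has $k\ge3$, $p=\frac12$ and
\[
(\Om)_{ij}=\begin{cases}\frac12&\text{if }i+j>k,\\[2pt] \frac12-\gamma&\text{otherwise.}\end{cases}
\]
A node of $R_i$ has expected degree $N/2-(k-i)n\gamma$. Hence $T=1$ and $P_1=\{R_1,\dots,R_k\}$. Rows $i$ and $i'$ of $\Om$ differ by $\gamma$ in exactly $|i-i'|$ positions, so $\delta=\gamma$ in both the $\ell_2$ and the $\ell_1$ norm.

\begin{restatable}{prop}{ManyRoles}\label{prop:roles}
Take the staircase model with $c=1$, $\gamma=\frac12$, $n\ge2$ and $k=n^9$. With probability at least $1-4/n$, there is no indicator matrix $H$ for which average linkage on the rows of $AH$ produces $\{R_1,\dots,R_k\}$. This holds for both $\ell_2$ and $\ell_1$ distances.
\end{restatable}

In this example \eqref{eq:printed2} reads $n>18$ and $2n^{19}e^{-n/18}<1-q$. For $n=4000$, the printed theorem thus promises a failure probability of at most $10^{-27}$, whereas the \emph{success} probability is at most $10^{-3}$. The example applies to any number of steps and any choice of intermediate cluster numbers. It also has $\delta=\frac12$ when the minimum is taken over all pairs $i\ne j$, as printed.

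The second counterexample allows $k=3$ and does not depend on how the algorithm is interpreted.

\begin{restatable}{prop}{ManyCommunities}\label{prop:comm}
Fix $n$, $k$ and $\gamma$ in the staircase model, and present the nodes in uniformly random order. There is a $\theta>0$, independent of $c$, such that every algorithm returns $\{R_1,\dots,R_k\}$ with probability at most $(1-\theta/2)^{c-1}$.
\end{restatable}

Since \eqref{eq:printed} does not involve $c$, we can satisfy it first and then let $c\to\infty$. Thus no condition on $n$ that is independent of $c$ can guarantee exact recovery.

\begin{restatable}{prop}{Sharp}\label{prop:sharp}
In the staircase model, let $c$, $k$ and $\gamma=\delta$ depend on $n$, subject to $n\delta^2\le\frac1{16}ck\log n$. The probability that step $T=1$ returns the correct role assignment tends to $0$ as $n\to\infty$.
\end{restatable}

Theorem~\ref{thm:main} gives success probability at least $q$ once $n\delta^2\ge8ck\log\bigl(4kN/(1-q)\bigr)$. For fixed $q$, and for $c$ and $k$ at most polynomial in $n$, the two bounds differ by a constant factor.

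\subsection{Optimizing the Cost Functions}

The short-term cost of~\cite{SS} is $\Gamma(A,H)=\|\Pi AH\|$, where $\Pi=I-H(H^\top H)^{-1}H^\top$. Their Theorem~4.2 states that minimizing it over partitions into $k$ classes is NP-hard. Their reduction produces weighted graphs with self-loops and rests on the hardness of planar $k$-means. The following stronger statement needs only the \textsc{Partition} problem.

\begin{restatable}{thm}{Hard}\label{thm:hard}
Given a graph with self-loops and positive integer weights written in binary, it is NP-hard to decide whether some partition into two classes has $\Gamma(A,H)=0$. Hence minimizing the short-term cost is NP-hard in every norm, already for $k=2$.
\end{restatable}

The same instances show that \cite[Theorem~4.1]{SS}, read with the infinite sum that defines the long-term cost and with nonempty classes, would imply $\mathrm P=\mathrm{NP}$. See the remark after the proof.

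\section{Conclusion}

The approximate WL algorithm follows the exact refinement of $\mathbb E[A]$ once $n\delta^2$ exceeds a constant multiple of $ck\log N$, and one union bound proves it. The smaller bound printed in~\cite{SS} does not suffice.

\paragraph{Limitations}
Proposition~\ref{prop:sharp} concerns recovery at step $T$. Further iterations might repair early mistakes for somewhat smaller $n$, and we do not determine that threshold. Theorem~\ref{thm:hard} uses large weights, so it does not give strong NP-hardness.

\begin{thebibliography}{10}
\bibitem{AHZ} A.~Abiad, C.~Hojny and S.~Zeijlemaker. Characterizing and computing weight-equitable partitions of graphs. arXiv:2109.03005, 2021.
\bibitem{AM} M.~Ackerman and J.~Moore. When is clustering perturbation robust? arXiv:1601.05900, 2016.
\bibitem{BBV} M.-F.~Balcan, A.~Blum and S.~Vempala. A discriminative framework for clustering via similarity functions. In \emph{Proc.\ STOC}, 2008.
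\bibitem{CDR} A.~Channarond, J.-J.~Daudin and S.~Robin. Classification and estimation in the Stochastic Block Model based on the empirical degrees. arXiv:1110.6517, 2011.
\bibitem{CCNY} M.~Charikar, V.~Chatziafratis, R.~Niazadeh and G.~Yaroslavtsev. Hierarchical clustering for Euclidean data. arXiv:1812.10582, 2018.
\bibitem{DR} D.~D'Angeli and E.~Rodaro. On totally synchronizing graphs. arXiv:2607.17335, 2026.
\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.
\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.
\bibitem{SS} M.~Scholkemper and M.~T.~Schaub. An optimization-based approach to node role discovery in networks: Approximating equitable partitions. arXiv:2305.19087, 2023. Conference version in \emph{Advances in Neural Information Processing Systems}~36.
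\end{thebibliography}

\newpage
\section*{Supplementary Material}
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\Recovery*

\begin{proof}
Put $r=n\delta/4$. The partitions $P_t$ arise from $\{V\}$ by successive splitting into at most $k$ classes, so at most $2k-1$ different sets occur as classes. For such a set $C$ and a node $v$, let $Y_{v,C}=\sum_{u\in C}(A_{vu}-\bar A_{vu})$. By~\eqref{eq:hoeffding},
\[
\Pr\bigl(Y_{v,C}^2\ge r^2|C|/N\bigr)\le2e^{-2r^2/N}=2e^{-n\delta^2/(8ck)} .
\]
By a union bound, with the stated probability none of these fewer than $2kN$ events occurs. Then $\sum_{C\in P_t}Y_{v,C}^2<r^2$ for all $v$ and $t$. That is, every row of $AH_t$ is at distance less than $r$ from the same row of $\bar AH_t$.

The rows of $\bar AH_t$ are equal within a class of $P_{t+1}$ and at least $4r$ apart across classes. So the rows of $AH_t$ are less than $2r$ apart within a class and more than $2r$ apart across classes. Averages of distances obey the same bounds. As long as the current clusters strictly refine $P_{t+1}$, average linkage therefore merges two clusters of the same class, and it stops at $P_{t+1}$. Thus a step that starts from $P_t$ returns $P_{t+1}$, and the algorithm starts from $P_0$.

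For the last assertion, put $x=n\delta^2/(8ck)$. The condition on $n$ gives $xe^{-x}<(1-q)\delta^2/(32c^2k^3)$, which is $4kNe^{-x}<1-q$.
\end{proof}

The multi-sample corollary of~\cite{SS} is corrected in the same way.

\begin{cor}
If $A$ is the mean of $s$ independent RIP samples with the same communities and roles, the failure probability in Theorem~\ref{thm:main} is at most $4kN\exp\bigl(-sn\delta^2/(8ck)\bigr)$.
\end{cor}

\begin{proof}
Apply~\eqref{eq:hoeffding} to $sY_{v,C}$, which has $s|C|$ independent summands. The rest is unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:roles}}
\ManyRoles*

\begin{proof}
All neighbors of nodes in $R_1\cup R_2$ lie in $R_{k-1}\cup R_k$, a set of $2n$ nodes. So for every indicator matrix $H$, any two rows of $AH$ indexed by $R_1\cup R_2$ are at most $2n$ apart in $\ell_1$, and hence in $\ell_2$.

Suppose that average linkage produces the roles for some $H$. Every merge up to that point takes place inside a role. At each of these merges, a cluster inside $R_1$ and a cluster inside $R_2$ are available at average distance at most $2n$. So each merge joins clusters at average distance at most $2n$.

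The first merge inside $R_k$ joins two single nodes $u$ and $v$. The difference $x$ of their rows in $AH$ is an integer vector with $\|x\|_2\le2n$. Therefore
\begin{equation}\label{eq:close}
|\deg u-\deg v|=\Bigl|\sum_jx_j\Bigr|\le\sum_jx_j^2\le4n^2 .
\end{equation}
This condition on the degrees no longer involves $H$.

Now fix distinct $u,v\in R_k$. All entries in their rows of $A$ are fair bits, and the shared entry $A_{uv}$ cancels from $\deg u-\deg v$. So $\deg u-\deg v+N-1$ is binomial with parameters $2N-2$ and $\frac12$. Since $\binom{2m}{m}4^{-m}\le(m+1)^{-1/2}$, it takes each value with probability at most $N^{-1/2}=n^{-5}$. The probability that some pair in $R_k$ satisfies~\eqref{eq:close} is thus at most $\binom n2(8n^2+1)n^{-5}\le4/n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:comm}}
\ManyCommunities*

\begin{proof}
The argument is a variant of the familiar obstruction to exact recovery by isolated nodes. Call a community \emph{empty} if it contains no edge or loop. Communities are empty independently, with a probability $\theta>0$ that depends only on $n$, $k$ and $\gamma$. Let $Z$ count the empty communities other than the first community.

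Give the algorithm $A$, the community of every node, and the role of every node outside these $Z$ communities. Permuting the roles among the nodes of an empty community leaves the probability of $A$ unchanged: the pairs inside it contribute the factor $\theta$, and edges to other communities do not depend on roles. So at least $2^Z$ role assignments remain, all equally likely. They give different partitions, because the first community contains a revealed node of every role. The success probability is therefore at most $\mathbb E[2^{-Z}]=(1-\theta/2)^{c-1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\Sharp*

\begin{proof}
The first step clusters the degrees, which are points on a line. At all times the clusters can be listed so that the maximum of each is at most the minimum of the next. Indeed, in such a list the average distance of two clusters is the difference of their means. A closest pair is therefore consecutive, unless both clusters sit at a single common point, in which case we may reorder to make it consecutive. Merging a consecutive pair preserves the property. So it suffices to show that, with probability tending to $1$, each of $R_{k-1}$ and $R_k$ has degrees strictly on both sides of $N/2$.

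Let $S$ consist of $m=\lfloor\sqrt n\rfloor$ nodes from each of these two roles. The variables $Y_v=\sum_{u\notin S}(A_{vu}-\bar A_{vu})$ for $v\in S$ are independent, and
\[
|\deg v-N/2-Y_v|\le n\delta+2m .
\]
For $n\ge16$, at least $N-n-2m\ge N/2$ summands of $Y_v$ are centered fair bits. Its variance $\sigma_v^2$ is thus at least $N/8$, which gives
\[
\frac{n\delta+2m}{\sigma_v}\le\sqrt{\frac{8n\delta^2}{ck}}+4\le z:=\sqrt{\tfrac12\log n}+4 .
\]
Hence $Y_v>z\sigma_v$ forces $\deg v>N/2$, and $Y_v<-z\sigma_v$ forces $\deg v<N/2$. By the Berry--Esseen theorem, each of these two events for $Y_v$ has probability at least
\[
1-\Phi(z)-O(n^{-1/2})=n^{-1/4-o(1)},
\]
which exceeds $n^{-1/3}$ for large $n$. Both events therefore occur in both roles with probability at least $1-4(1-n^{-1/3})^m$, and this tends to $1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\Hard*

\begin{proof}
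\textsc{Partition} asks whether positive integers $b_1,\dots,b_m$ with sum $2B$ have a subfamily with sum $B$. It is NP-complete~\cite{Karp}. We may assume that the $b_i$ are not all equal, as that case is trivial.

\emph{Construction.} Put $a=(b_1,\dots,b_m,-B,-B)^\top$, $M=a^\top a$ and $A=M\one\one^\top+aa^\top$. The entries of $A$ are positive integers.

\emph{Correctness.} Let $H$ indicate a partition into two classes. Since $\Pi\one=0$, we have $\Pi AH=(\Pi a)(a^\top H)$. The vector $a$ takes at least three values, so $\Pi a\ne0$. The cost therefore vanishes exactly when $a$ sums to zero on both classes. This means that each class contains one entry $-B$ together with entries $b_i$ that sum to $B$.
\end{proof}

\paragraph{Remark on the long-term cost}
The graph above has $\ell=m+2$ nodes, and $a^\top\one=0$. Its dominant eigenvalue $\rho=M\ell$ is simple, with eigenvector $\one$, and $\Pi A^t=M^{t-1}\Pi A$. The long-term cost of~\cite{SS} is therefore
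\[
\sum_{t\ge1}\rho^{-t}\,\Gamma(A^t,H)=\frac{\Gamma(A,H)}{M(\ell-1)} .
\]
Minimizing it over partitions into two nonempty classes is NP-hard even though the dominant eigenvector is known. The proof of \cite[Theorem~4.1]{SS} works with the limit of the summands instead of their sum. We make no claim about that other objective.

\end{document}
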